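# Exact Worst-Case Alignment of Classifier-Free Guidance Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Many schedules for classifier-free guidance (CFG) raise the guidance weight $\omega(t)\ge1$ at intermediate noise and lower it before sampling ends. We determine what such schedules guarantee for the probability flow ODE with exact scores. The answer is governed by the *drop factor* $\kappa$, the product of the ratios by which the weight falls during sampling. For all compactly supported data, in every dimension, samples guided toward a class of prior probability $\pi$ have classification cross-entropy at most $\kappa\log(1/\pi)$. The constant is exact for every piecewise constant schedule. For each $1<K<\kappa$ there are data on which, with high probability, unguided samples have class confidence close to one, while guided samples have confidence at most $\pi^K$. A step schedule therefore does at least as well as the class prior on all data if and only if it never decreases. Interval guidance with weight $w$ has worst-case exponent exactly $w$, and $n$ such intervals give $w^n$. For continuous schedules we prove the same lower bound with each peak reduced by one. Hence a schedule shape is safe at every guidance strength exactly when it is monotone. At commonly used strengths, three points on a line already suffice for interval guidance to reverse the prompt. We give two modifications that remove the failure.

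## 1 Introduction

Classifier-free guidance [2] samples from a diffusion model with the extrapolated score

$$
s_t^\omega=\omega(t)\,\nabla\log p_t+(1-\omega(t))\,\nabla\log q_t ,
$$

where $p_t$ and $q_t$ are the noised conditional and unconditional densities. A weight above one is meant to make samples agree better with the prompt. Large constant weights reduce diversity, so the weight is often scheduled. Some schedules increase it throughout sampling [5, 6]. Others, including interval guidance [4] and Distribution-Guided CFG (DG-CFG) [1], concentrate it at intermediate noise and then turn it down.

Jiang and Ma [1] derived a path-integral formula for the law of deterministic CFG under a general schedule, with the aim of designing schedules from it. Their integrand depends on the geometry of the data along the guided trajectory. Their design leaves this dependence out, and they identify it as the open issue. Since one schedule is used for all prompts, a basic design question remains: *what does a given schedule guarantee, whatever the geometry turns out to be?*

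We answer this question for prompt alignment, measured by the Bayes probability that the output belongs to the requested class. Our contributions are:

1. **Guarantee: a dimension-free bound for every schedule.** The cross-entropy of guided samples is at most $\kappa\log(1/\pi)$, where $\log\kappa$ is the total decrease of $\log\omega$ during sampling (Theorem 4.1). Raising the weight costs nothing in this bound.

2. **Sharpness: lowering the weight can reverse the prompt.** We construct data on which exact guidance turns almost surely correct samples into almost surely incorrect ones (Theorem 4.2). The construction matches the guarantee for every step schedule. It also identifies the schedule shapes that are safe at all strengths (Theorem 4.3).

3. **Design: the cost of a schedule, and two repairs.** Neither the integral nor the maximum of a schedule controls its worst case. Holding the peak weight restores the guarantee of constant guidance. Sampling stochastically after the peak also rules out reversal (Section 5). A three-point example shows that reversal does not require high dimension (Section 6).

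## 2 Preliminaries

### 2.1 Diffusion Models

We use the variance-preserving process [3], with time normalized so that

$$
x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\;\xi,\qquad \xi\sim\gamma .
$$

Here $\gamma$ is the standard Gaussian density on $\mathbb R^d$. Other noise schedules, and the variance-exploding process, differ from this one by a change of time and scale.

A *data model* consists of a prior $\pi\in(0,1)$ and compactly supported probability measures $p,p'$ on $\mathbb R^d$. They are the laws of the requested class $c$ and of its complement. The unconditional law is $q=\pi p+(1-\pi)p'$, and the *confidence* at time $t$ is

$$
h_t(x)=\mathbb P(c\mid x_t=x)=\frac{\pi p_t(x)}{q_t(x)}\in(0,1).
$$

As in [1], sampling stops at an arbitrary fixed time $t_0>0$. It starts at $t=\infty$, where $p_\infty=q_\infty=\gamma$.

### 2.2 Classifier-Free Guidance

A *schedule* is a function $\omega:[t_0,\infty]\to[1,\infty)$ of bounded variation that is right-continuous, and continuous at $\infty$. Sampling runs toward smaller $t$. Thus $\omega(t)$ is the weight just before the sampler passes $t$, and $\omega(t-)$ is the weight just after. A *step schedule* has finitely many constant pieces. A schedule is *monotone* if it never decreases during sampling.

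The guided probability flow ODE is

$$
\dot X_t=-\omega(t)\nabla\log\frac{p_t}{\gamma}(X_t)-(1-\omega(t))\nabla\log\frac{q_t}{\gamma}(X_t),\qquad X_\infty\sim\gamma. \tag{1}
$$

Put $\alpha=e^{-t}$, and let $\hat x_p,\hat x_q$ be the posterior means of $x_0$ under $p$ and $q$. Then (1) reads

$$
\frac{dX}{d\alpha}=\frac{\omega\hat x_p+(1-\omega)\hat x_q-\alpha X}{1-\alpha^2}. \tag{2}
$$

For $0\le\alpha\le e^{-t_0}$, the posterior means are smooth, bounded and uniformly Lipschitz in $x$. So the sampler is well defined, and $X_t$ has a positive density $\hat r_t$. We use the following consequence of Gronwall's inequality, which we call *stability*: if uniformly bounded schedules converge almost everywhere, then their outputs converge for every seed.

### 2.3 The Path-Integral Identity

Along a trajectory, define

$$
\chi_t=-\log h_t(X_t)\ge0,\qquad G_t=\log\frac{\hat r_t}{q_t}(X_t).
$$

On any interval where $\omega$ is constant,

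$$
\frac{d}{dt}\big(G_t+\omega\chi_t\big)=\omega(\omega-1)\,\|\nabla\log h_t(X_t)\|^2\ \ge 0. \tag{3}
$$

This is the differential form of the constant-guidance formula of Jiang and Ma [1]. To check it, put $\mathcal L=\Delta-x\cdot\nabla$, $f_p=\log(p_t/\gamma)$, $f_q=\log(q_t/\gamma)$ and $F=\omega f_p+(1-\omega)f_q$. Both $f_p$ and $f_q$ solve $\partial_tf=\mathcal Lf+\|\nabla f\|^2$. Along $\dot X=-\nabla F$ we therefore have

$$
\frac{d}{dt}\log\frac{\hat r_t}{\gamma}=\mathcal LF,\qquad
\frac{dF}{dt}=\mathcal LF-\omega(\omega-1)\|\nabla f_p-\nabla f_q\|^2 .
$$

Subtracting gives (3).

## 3 Related Work

### 3.1 The Distribution Sampled by CFG

CFG does not in general sample the normalized product $p^\omega q^{1-\omega}$ [8, 9]. The squared score discrepancy in (3) appears in Feynman–Kac correctors [10] and in the exact ODE law of [1]. Chen, Xu and Bu [7] derive trajectory formulas for the means of $\chi_t$ and $G_t$ and use them to optimize schedules numerically. Pfrommer et al. [11] obtain closed forms for a class of mixtures. Identity (3) is the only input we take from this literature.

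### 3.2 Alignment Guarantees

Wu et al. [12] prove that guidance increases confidence for Gaussian mixtures under conditions on the means. Cao, Wu and Chandramoorthy [17] study preservation of the support. For general data, Li and Jiao [13] and Jiao, Chen and Li [14] show that guidance lowers the mean reciprocal confidence of the *stochastic* sampler; see also [15]. Metzer et al. [16] describe the optimal trade-off between alignment and relative entropy and locate the stochastic sampler with respect to it.

The closest earlier guarantees are those of [13, 14]. They rest on a martingale property that the deterministic sampler lacks. Our results show that the two samplers behave differently under schedules that decrease.

### 3.3 Guidance Schedule Design

Wang et al. [5] found empirically that simple increasing schedules perform well, and C²FG [6] is of this type. Interval guidance [4] and DG-CFG [1] are not monotone and also perform well on images. We are not aware of an earlier determination of the worst case of a schedule, or of the schedules that can reverse a prompt.

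Our construction uses two classical devices: local asymptotic normality [18, Chapter 7], and hiding a signal behind matched Gaussian moments, as in statistical query lower bounds [19].

## 4 Worst-Case Alignment of Classifier-Free Guidance

### 4.1 Problem Formulation

Write $h=h_{t_0}(X_{t_0})$ for the confidence of the output. The *worst-case exponent* of a schedule is

$$
\kappa^*(\omega)=\sup\ \frac{\mathbb E[-\log h]}{\log(1/\pi)},
$$

where the supremum runs over all dimensions and data models. The choice $p=p'$ gives $\kappa^*\ge1$.

We call $\omega$ *safe* if $\kappa^*(\omega)=1$. This is a minimal requirement: on average, seeing the generated sample should not count as evidence against the requested class. Unguided conditional sampling is safe, because for it $\mathbb E\log(h/\pi)=\mathrm{KL}(p_{t_0}\|q_{t_0})\ge0$.

The *drop factor* of a schedule is

$$
\kappa(\omega)=\sup\ \prod_{i=1}^l\frac{\omega(s_i)}{\omega(t_i)},\qquad \infty\ge s_1>t_1\ge s_2>\dots\ge s_l>t_l\ge t_0, \tag{4}
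$$

with the empty product equal to one. It is finite, and it equals one exactly for monotone schedules. For a step schedule with values $\omega_1,\dots,\omega_J$ in sampling order,

$$
\kappa(\omega)=\prod_{j<J}\max\{1,\ \omega_j/\omega_{j+1}\}.
$$

### 4.2 A Guarantee for Every Schedule

**Theorem 4.1 (Alignment guarantee).** *For every schedule and every data model, with $\kappa=\kappa(\omega)$,*

$$
\mathbb E\big[h^{-\omega(\infty)/\kappa}\big]\le\pi^{-\omega(\infty)}, \tag{5}
$$

$$
\mathbb E[-\log h]+\frac{\mathrm{KL}(\hat r_{t_0}\|q_{t_0})}{\omega(t_0)}\le\kappa\log\frac1\pi . \tag{6}
$$

*In particular, $\mathbb P(h\le\delta\pi^\kappa)\le\delta^{\omega(\infty)/\kappa}$ for every $\delta>0$.*

*Proof.* See Appendix A.1. ∎

These bounds do not depend on the dimension or on the geometry of the data, and the cutoff enters only through the schedule. For monotone schedules, (5) gives $\mathbb E[1/h]\le1/\pi$. This is a deterministic counterpart of the reciprocal-confidence guarantees in [13, 14].

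### 4.3 Prompt Reversal

For $s\ge t$, define

$$
K(s,t)=\begin{cases}\omega(s)/\omega(t-), & s=t,\\[2pt] (\omega(s)-1)/\omega(t-), & s>t.\end{cases}
$$

Let $\kappa_-(\omega)$ be the supremum of $\prod_{i=1}^lK(s_i,t_i)$ over all $l\ge0$ and all times

$$
\infty>s_1\ge t_1>s_2\ge t_2>\dots>s_l\ge t_l>t_0 .
$$

Compared with (4), a jump counts in full, and a gradual drop counts with its peak reduced by one.

**Theorem 4.2 (Prompt reversal).** *Let $1<K<\kappa_-(\omega)$ and $\varepsilon>0$. For every sufficiently small $\pi$ there is a data model with prior $\pi$ such that:*

1. *the unguided conditional sampler has $h\ge1-\varepsilon$ with probability at least $1-\varepsilon$;*
2. *the sampler with schedule $\omega$ has $h\le\pi^K$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendices A.2–A.4. ∎

Identity (3) suggests the mechanism. When its right-hand side is negligible, $G+\omega\chi$ is conserved. At a weight $\omega_+$, lowering $\chi$ from $\log(1/\pi)$ to zero raises $G$ to $\omega_+\log(1/\pi)$. After the weight falls to $\omega_-$, returning $G$ to zero raises $\chi$ to $(\omega_+/\omega_-)\log(1/\pi)$. The cycle can be repeated at the next drop.

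The difficulty is to make true scores of Gaussian-noised data run this cycle with negligible loss, inside a prescribed and arbitrarily short time window. We first show that isotropic diffusion in high dimension can emulate coordinates that are denoised at arbitrarily large and different speeds. We then pass the sample through a cascade of such coordinates. The first contributes $(\omega_+-1)/\omega_-$ to the exponent. The others form a geometric series that supplies the remaining $1/\omega_-$.

### 4.4 The Exact Exponent

**Theorem 4.3 (Worst case of a schedule).** *Every schedule satisfies $\kappa_-(\omega)\le\kappa^*(\omega)\le\kappa(\omega)$. Moreover:*

1. *For every step schedule,*
$$
\boxed{\ \kappa^*(\omega)=\prod_{j<J}\max\Big\{1,\ \frac{\omega_j}{\omega_{j+1}}\Big\}.\ }
$$
*In particular, a step schedule is safe if and only if it is monotone.*

2. *Let $1+\psi$ be a schedule. If it is monotone, then $1+W\psi$ is safe for every $W\ge0$. Otherwise $1+W\psi$ is unsafe for all sufficiently large $W$.*

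3. *For every continuous schedule, $\sup_\phi\kappa^*(\omega\circ\phi)=\kappa(\omega)$, where $\phi$ ranges over the increasing homeomorphisms of $[t_0,\infty]$.*

*Proof.* See Appendix A.5. ∎

Part 2 covers the usual practice of fixing a shape and tuning its strength. In part 3, the map $\phi$ represents a change of noise schedule. So $\kappa$ is also the best guarantee for a continuous guidance profile that is valid under all noise schedules.

**Remark 4.4 (Distortion).** We have $\mathrm{KL}(\hat r_{t_0}\|p_{t_0})=\mathrm{KL}(\hat r_{t_0}\|q_{t_0})-\mathbb E\log(h/\pi)$. Hence (6) gives

$$
\mathrm{KL}(\hat r_{t_0}\|p_{t_0})\le\big(\kappa\,\omega(t_0)-1\big)\log(1/\pi).
$$

The same identity bounds the left side below by $\mathbb E[-\log h]-\log(1/\pi)$. The constant is therefore exact for every step schedule that ends with guidance switched off.

## 5 Schedule Design

### 5.1 The Cost of a Schedule

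Theorem 4.3 gives the following values. In the second and third rows, the weight is one outside the intervals, and guidance ends before $t_0$ is reached.

| Schedule | Worst-case exponent $\kappa^*$ |
|---|---|
| Constant or monotone, at any strength | $1$ |
| Weight $w$ on one interval | $w$ |
| Weight $w$ on $n$ separated intervals | $w^n$ |
| Continuous, with a single peak $\omega_{\max}$ | between $\dfrac{\omega_{\max}-1}{\omega(t_0)}$ and $\dfrac{\omega_{\max}}{\omega(t_0)}$ |

Schedules are compared in [1] at equal values of $\int(\omega-1)\,dt$. By the third row, $\kappa^*$ can be arbitrarily large while both this integral and $\sup(\omega-1)$ are arbitrarily small.

DG-CFG with nominal strength $\bar\omega$, extended as a constant above its largest noise level, has peak at least $\bar\omega$. Its exponent is thus at least $(\bar\omega-1)/\omega(t_0)$, and its final weight $\omega(t_0)$ tends to one as $t_0\to0$. Reducing guidance at the start of sampling is harmless in the worst case. The risk comes from reducing it later.

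### 5.2 Two Repairs

**Hold the peak.** Replace $\omega$ by its running maximum $\omega^\uparrow(t)=\sup_{s\ge t}\omega(s)$. This is the smallest monotone schedule above $\omega$. It leaves the initial rise unchanged, and it is safe by Theorem 4.1. If guidance must be reduced after a single peak, keeping it above $\omega_{\max}/K$ ensures $\kappa^*\le K$.

**Add noise after the peak.** The schedule can instead be kept if the sampler is changed.

**Proposition 5.1 (Hybrid sampler).** *Suppose $\omega$ is monotone on $[s,\infty]$ for some finite $s\ge t_0$. Run (1) down to time $s$, and then run the reverse SDE with score $s_t^\omega$ down to $t_0$. For every data model, $\mathbb E[1/h]\le1/\pi$.*

*Proof.* See Appendix A.6. The stochastic half is the martingale argument of [13, 14]. ∎

## 6 A Toy Model: Three Points on a Line

The data in Theorem 4.2 have very high dimension. For schedules that return to one at zero noise, reversal also occurs in dimension one, with a smaller exponent.

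Let $a=(e^{2t}-1)^{-1/2}$ be the square root of the signal-to-noise ratio, and write $u(a)=\omega(t)-1$.

**Proposition 6.1 (Reversal with three atoms).** *Let $\omega$ be bounded on $(0,\infty]$, be a schedule on each $[t_0,\infty]$, and satisfy $\omega(t)\to1$ as $t\to0$. Fix $a_1>0$ and put*

$$
y=\frac1{a_1}\int_0^{a_1}u(a)\,da .
$$

*Let $1<K<y^2/(2y+1)$ and $\varepsilon>0$. For every sufficiently small $\pi$ there is a data model supported on three points of $\mathbb R$ for which both conclusions of Theorem 4.2 hold at all sufficiently small $t_0$.*

*Proof.* See Appendix B. ∎

Reversal therefore occurs whenever $y>1+\sqrt2$. This includes DG-CFG at all sufficiently large strengths.

As a numerical instance, take the interval baseline of [1], which has $u=(\bar\omega-1)/0.6$ on steps $200$ to $800$ out of $1000$, with the noise rate increasing linearly from $0.1$ to $20$. The interval is approximately $0.040\le a\le1.39$. Taking $a_1$ to be its right endpoint gives $y>3.2$ already at $\bar\omega=3$, the smallest strength tested in [1].

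## 7 Conclusion

The worst-case alignment of deterministic CFG is governed by the ratios by which its weight decreases. Their product bounds the cross-entropy for all data, and it is the exact worst case for every step schedule. Monotone shapes are precisely those that are safe at every strength.

**Limitations and Future Work.** For a continuous guidance schedule under a fixed noise schedule, a gap remains between $\kappa_-$ and $\kappa$. Any drop larger than one is unsafe, but we do not decide whether small smooth drops can be safe. The results assume exact scores, continuous time and $\omega\ge1$. They are worst-case statements and do not contradict the empirical gains of non-monotone schedules. How often trained models come close to this worst case is open.

## Appendix A. Proofs of Main Results

We first prove the upper bound. The lower bound then takes three parts: an emulation lemma, a construction for one drop, and the composition of several drops. Throughout, $\Omega$ is an upper bound for $\omega$.

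### A.1 Proof of Theorem 4.1 (Alignment Guarantee)

**Step 1: A pathwise inequality for step schedules.** Let the values be $\omega_1,\dots,\omega_J$ in sampling order. Let $\chi_j,G_j$ denote the values of $\chi,G$ at the end of piece $j$. Initially $\chi_0=\Lambda:=\log(1/\pi)$ and $G_0=0$. Since sampling decreases $t$, identity (3) gives

$$
(\chi_j-\chi_{j-1})+\frac{G_j-G_{j-1}}{\omega_j}\le0 . \tag{7}
$$

Put

$$
a_j=\prod_{i<j}\min\{1,\omega_{i+1}/\omega_i\},\qquad a_j'=a_j/\omega_j,\qquad a'_{J+1}=0 .
$$

The sequence $a_j$ is nonincreasing, with $a_1=1$ and $a_J=1/\kappa$. The sequence $a'_j$ is also nonincreasing, because $a'_{j+1}/a'_j=\min\{1,\omega_j/\omega_{j+1}\}$ for $j<J$.

Multiply (7) by $a_j$ and sum by parts. Discarding the nonnegative terms $(a_j-a_{j+1})\chi_j$, we obtain

$$
\frac{\chi_J}{\kappa}+\sum_{j=1}^J(a'_j-a'_{j+1})\,G_j\le\Lambda. \tag{8}
$$

**Step 2: Averaging.** The numbers $\lambda_j=\omega_1(a'_j-a'_{j+1})$ are nonnegative and sum to one. Also $\mathbb Ee^{-G_j}=1$, since this is the integral of a noised density of $q$. By (8) and convexity,

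$$
\mathbb Ee^{\omega_1\chi_J/\kappa}\le e^{\omega_1\Lambda}\sum_j\lambda_j\,\mathbb Ee^{-G_j}=e^{\omega_1\Lambda}.
$$

This is (5). Each $\mathbb EG_j$ is a relative entropy and hence nonnegative. Taking expectations in (8) and keeping only $j=J$ gives (6).

**Step 3: General schedules.** Take partitions whose mesh in $\alpha$ tends to zero. On each piece use a value that $\omega$ takes there, with $\omega(\infty)$ on the first piece and $\omega(t_0)$ on the last. These step schedules converge to $\omega$ almost everywhere, and their drop factors are at most $\kappa(\omega)$. Since $h\le1$, they satisfy (5) and (6) with the constant $\kappa(\omega)$.

Stability, Fatou's lemma and lower semicontinuity of relative entropy give both inequalities for $\omega$. The tail bound follows from (5) by Markov's inequality. ∎

### A.2 Emulating Arbitrary Denoising Speeds

From now on we use the sampling time $\tau=-t$ and regard $\omega$ as a function of $\tau$.

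A *reduced model* consists of a prior $\pi$, compactly supported probability measures $\mu,\mu'$ on $[0,\infty)^m$, and *gains* $A_j(\tau)=c_je^{k_j\tau}$, where $c_j>0$ and $k_j$ is a positive even integer. For a state $Y\in\mathbb R^m$, put

$$
\ell(\theta)=\exp\sum_{j=1}^m\Big(A_j\theta_jY_j-\tfrac12A_j^2\theta_j^2\Big),\qquad
M=\int\ell\,d\mu,\qquad M'=\int\ell\,d\mu' .
$$

Let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ denote averages under the posteriors $\ell\,d\mu/M$ and $\ell\,d\mu'/M'$. The reduced sampler starts from a standard Gaussian $Y(-\infty)$ and solves

$$
dY_j=\big[(1+v)\langle\theta_j\rangle-v\langle\theta_j\rangle'\big]\,dA_j, \tag{9}
$$

$$
v=(\omega-1)(1-h),\qquad h=\frac{\pi M}{\pi M+(1-\pi)M'} . \tag{10}
$$

This is deterministic CFG for the observations $Y_j=A_j\theta_j+\xi_j$.

**Lemma A.1 (Emulation).** *For every reduced model and every schedule $\omega$, there is a sequence of data models with the same prior whose output confidences converge in distribution to that of the reduced model. One sequence serves both for $\omega$ and for the constant schedule $1$.*

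*Proof.*

**Step 1: The data.** Let $H_j$ be the Hermite polynomial of degree $k_j$, with positive leading coefficient and unit Gaussian variance. Under the standard Gaussian, $\mathbb EH_j=0$ and $\mathbb E(H_j')^2=k_j$. The forward process sends the density $(1+aH_j)\gamma$ to $(1+ae^{-k_jt}H_j)\gamma$.

For $x=(x_{ji})\in\mathbb R^{mn}$, define

$$
\ell^n_\tau(\theta;x)=\prod_{j=1}^m\prod_{i=1}^n\Big(1+n^{-1/2}A_j(\tau)\,\theta_jH_j(x_{ji})\Big).
$$

Each $H_j$ is bounded below, and $\theta_j\ge0$. So for large $n$ every factor is at least $1/2$, for all $x$, all $\tau\le0$ and all $\theta$ in the supports. Take the probability densities $p=\gamma\int\ell_0^n\,d\mu$ and $p'=\gamma\int\ell_0^n\,d\mu'$. Then, exactly,

$$
p_t/\gamma=\int\ell^n_\tau\,d\mu,\qquad p'_t/\gamma=\int\ell^n_\tau\,d\mu' .
$$

We make the supports compact in Step 3.

**Step 2: The dynamics.** Since $A_j\,d\tau=dA_j/k_j$, equation (1) becomes

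$$
dx_{ji}=\frac1{k_j}\int\frac{n^{-1/2}\theta_jH_j'(x_{ji})}{1+n^{-1/2}A_j\theta_jH_j(x_{ji})}\,\lambda^n(d\theta)\;dA_j . \tag{11}
$$

Here $\lambda^n$ is $(1+v)$ times the $\mu$-posterior minus $v$ times the $\mu'$-posterior, with $\ell^n$ in place of $\ell$ throughout. Its total variation is at most $2\Omega$.

With probability tending to one, the seed satisfies $\max|x_{ji}|\le\log n$ and, for each $j$,

$$
\frac1n\sum_iH_j(x_{ji})^2=1+O(n^{-1/4}),\qquad \frac1n\sum_iH_j'(x_{ji})^2=k_j+O(n^{-1/4}). \tag{12}
$$

Work on this event. As long as all $|x_{ji}|\le1+\log n$, equation (11) moves each coordinate by at most $n^{-1/2}(\log n)^{O(1)}$ in total. By continuity this bound holds for the whole trajectory, and therefore so does (12).

Put $Y_j^n=n^{-1/2}\sum_iH_j(x_{ji})$. Expand $\log\ell^n$ to second order; the remainder is at most $n^{-1/2}(\log n)^{O(1)}$. Together with (11) and (12), this gives, uniformly in $\theta$ and $\tau$,

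$$
\log\ell^n_\tau=\sum_j\Big(A_j\theta_jY^n_j-\tfrac12A_j^2\theta_j^2\Big)+o(1),\qquad
dY_j^n=\Big(\int\theta_j\,d\lambda^n+o(1)\Big)dA_j .
$$

By the first relation, the posteriors and the confidence differ by $o(1)$ from their reduced versions at $Y^n$. So $Y^n$ solves (9)–(10) up to a uniform $o(1)$ error in the coefficients.

Those coefficients are globally Lipschitz in $Y$, because the supports and gains are bounded. By Gronwall's inequality, $Y^n$ stays within $o(1)$ of the reduced trajectory with the same initial value. By the central limit theorem, $Y^n(-\infty)$ converges in distribution to a standard Gaussian. The reduced output confidence is continuous in the initial value, so the confidences converge in distribution.

**Step 3: Compact support.** Fix $n$, and condition $p$ and $p'$ on a ball of radius $R$. Their densities are Gaussians times polynomials. By dominated convergence, the confidence and the field (2) converge as $R\to\infty$, locally uniformly in $x$ and uniformly in $\alpha\le e^{-t_0}$. The limiting field is locally Lipschitz. Hence the trajectories converge for each seed in the event of Step 2, for both schedules. Choosing $R=R(n)$ large enough completes the proof. ∎

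### A.3 The Construction for One Drop

The building block is a uniform distribution on a segment, approached from beyond one endpoint. For $z\in\mathbb R$ and $\rho>0$, put

$$
U(z,\rho)=\frac1\rho\int_0^\rho e^{rz-r^2/2}\,dr,\qquad g(z,\rho)=\partial_z\log U(z,\rho)\in(0,\rho).
$$

Thus $g$ is the mean of $\mathcal N(z,1)$ conditioned on $[0,\rho]$. We need three facts.

- **(E1)** If $z<0$, then $g(z,\rho)\le1/|z|$. Indeed, the conditioned law has a nonincreasing density with respect to the exponential law of rate $|z|$.
- **(E2)** If $\rho\ge1$, then $g(z,\rho)\ge g(z,1)>0$. Also $|z|\,g(z,1)\to1$ as $z\to-\infty$, by rescaling $r$ and dominated convergence.
- **(E3)** For fixed $C\ge0$ and $-N^2\le z\le C$, we have $\log U(z,\rho)=-\log^+\rho+O(\log N)$, uniformly in $\rho$. For the upper bound, replace $z$ by $C$. For the lower bound, integrate only over $r\le\min\{\rho,N^{-2}\}$.

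**Lemma A.2 (One drop).** *Fix times $\tau_+\le\tau_-$, a window length $\zeta>0$ and weights $\omega_+,\omega_-\ge1$. Put $\bar K=\omega_+/\omega_-$ if $\tau_+=\tau_-$, and $\bar K=(\omega_+-1)/\omega_-$ otherwise. Assume $\bar K>1$.*

*One can choose $K\in(1,\bar K)$ arbitrarily close to $\bar K$, an integer $m$, and, for every large real $N$, gains and measures $\mu,\mu'$ on $[0,\infty)^m$ with the following properties. Let $Y$ solve (9) for a measurable function $v$ with $0\le v\le\Omega-1$, and put $S=\log(M/M')$. In (a) and (b), assume $\|Y(-\infty)\|_\infty\le B$ for a fixed $B$. The errors there tend to zero as $N\to\infty$, uniformly in $v$, the seed and $\tau$.*

**(a)** *$S=o(1)$ for $\tau\le\tau_+-\zeta$.*

**(b)** *Suppose that*
$$
v\ge\frac{\omega_+-1}{1+e^{S-N+1}}\ \text{ on }(\tau_+-\zeta,\tau_+),\qquad 1+v\le\omega_-\ \text{ on }(\tau_-,\tau_-+\zeta).
$$
*Then $S=(1-K)N+o(1)$ for all $\tau\ge\tau_-+\zeta$.*

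**(c)** *If $v\equiv0$ and the seed is standard Gaussian, then at any fixed $\tau\ge\tau_-+\zeta$ we have $S\ge N^2/2$ with probability tending to one.*

Part (b) says that the block changes the log-odds of the class from $-N$ to $-KN$.

*Proof.* Shift time so that $\tau_-=0$.

**Step 1: Parameters.** Take $m=1$ if $\tau_+<0$, and take $m$ large if $\tau_+=0$. For a small $\nu>0$ and $1\le j\le m$, put

$$
E_j=(1-\nu)(\omega_+-1)\,\omega_+^{1-j},\qquad D_j=\frac{(1-\nu)E_j}{\omega_-},\qquad E_{m+1}=0 .
$$

Let $K=\sum_{j=1}^mD_j$ and $\Sigma=\sum_{j=2}^mE_j$. Summing the geometric series shows that $\Sigma<1$ and that $K$ can be made arbitrarily close to $\bar K$ from below. Since $\omega_+>\omega_-$, we can take $\nu$ so small that $D_j>E_{j+1}$ for all $j$. These numbers are now fixed.

Define

$$
k_j=2\lceil N\rceil^{3(m+1-j)},\qquad A_j=e^{k_j\tau},\qquad \tau_j=N^2/k_j,\qquad \eta=e^{N^2-k_1\tau_+}.
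$$

Then $\tau_1<\dots<\tau_m\le1/N$ and $N^2\le\log\eta=O(N^3)$. For $i<j$ we have $|\log A_j|\le N^{-3}|\log A_i|$.

Let $b_1=0$ and $b_j=\sqrt{2NE_j}$ for $2\le j\le m$. Define the following probability measures:

- $C_0$ is uniform on $\{(y,0,\dots,0):0\le y\le\eta\}$;
- $C_j$, for $1\le j\le m$, is uniform on $\{(b_1,\dots,b_{j-1},b_j+y,0,\dots,0):0\le y\le1\}$;
- $C_{m+1}$ is the point mass at $b=(b_1,\dots,b_m)$.

Set $w_1=1$, $w_{j+1}=w_je^{-N(D_j-E_{j+1})}$ and $w'=e^{-N(1-\Sigma)}$, and take

$$
\mu\propto\sum_{j=1}^{m+1}w_jC_j,\qquad \mu'\propto C_0+w'C_{m+1}.
$$

Both normalizing constants are $1+o(1)$, and

$$
w_{m+1}/w'=e^{(1-K)N}. \tag{13}
$$

**Step 2: Equations of motion.** Put

$$
z_j=Y_j-A_jb_j,\qquad R_j=e^{(z_j^2-Y_j^2)/2},\qquad U_j=U(z_j,A_j).
$$

Note that $R_1=1$, and set $U_{m+1}=R_{m+1}=A_{m+1}=1$. The likelihoods $\ell_j=\int\ell\,dC_j$ are

$$
\ell_0=U(z_1,\eta A_1),\qquad \ell_j=\frac{U_j}{R_1\cdots R_j}\quad(1\le j\le m+1). \tag{14}
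$$

For $j\ge1$, let $P_j$ be the posterior weight of $C_j$ under $\mu$. Let $P_0$ be the posterior weight of $C_0$ under $\mu'$. Equation (9) becomes

$$
dz_j=(1+v)P_j\,g(z_j,A_j)\,d\log A_j+de_j, \tag{15}
$$

where

$$
de_1=-vP_0\,g(z_1,\eta A_1)\,d\log A_1,\qquad
de_j=b_j\Big[vP_0-(1+v)\sum_{i=1}^{j-1}P_i\Big]dA_j\quad(j\ge2).
$$

**Step 3: The initial phase.** Consider $\tau\le\tau_+-\tau_1$, where $\eta A_1\le1$ and all $A_j\le1$. By (9), $Y_1$ moves by at most $2\Omega$.

As long as $\|Y\|_\infty\le B+2\Omega+1$, all likelihoods are at most $e^{\|Y\|^2/2}=O(1)$, while $\ell_0$ and $\ell_1$ are bounded below. So $1-P_0$ and $1-P_1$ are exponentially small in $N$. The measures $C_0$ and $C_1$ have $\theta_j=0$ for $j\ge2$. Hence each such $Y_j$ moves by $o(1)$. By continuity, $Y=O(1)$ throughout this phase.

For $\tau\le\tau_+-\zeta$ we also have $A_j\theta_j\le e^{N^2-2\zeta N^3}$ on both supports. Thus $M$ and $M'$ are $1+o(1)$, which proves (a).

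**Step 4: Before the drop.** Consider $\tau_+-\tau_1\le\tau\le0$. Coordinates $j\ge2$ exist only when $\tau_+=0$. For them $|\log A_j|\le1/N$ and $|dY_j|\le O(\sqrt N)\,dA_j$. Therefore

$$
Y_j=O(1),\qquad z_j=-b_j+O(1),\qquad \log R_j=NE_j+O(\sqrt N). \tag{16}
$$

For $j=1$, the first term of (15) is at most $\Omega\,dA_1$. So the total upward motion of $z_1$ up to time $0$ is at most $\Omega$. By (E1), while $z_1<0$, the quantity $z_1^2/2$ grows at rate at most $\Omega$ per unit of $\log A_1$. As $\log\eta=O(N^3)$, we get

$$
-O(N^{3/2})\le z_1\le O(1).
$$

In particular (E3) applies, and $M=O(1)$ by (14) and (16).

Let $I$ be the time interval on which $0\le\log(\eta A_1)\le(1-\nu/2)N$. It lies in $(\tau_+-\zeta,\tau_+)$. On $I$,

$$
\ell_0\ge e^{-(1-\nu/2)N-o(N)},\qquad w'\ell_{m+1}=e^{-N+o(N)} .
$$

Thus $P_0=1-o(1)$ and $S\le(1-\nu/2)N+o(N)$. The hypothesis of (b) now gives $v\ge\omega_+-1-o(1)$. On $I$ we also have $A_1\le e^{N-N^2}$, which is negligible compared with $g(z_1,1)$ by (E2). Hence

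$$
\frac{dz_1}{d\log A_1}\le-\big(\omega_+-1-o(1)\big)\,g(z_1,1)\quad\text{on }I .
$$

For any fixed $Z>0$, the variable $z_1$ falls below $-Z$ within $O(1)$ units of $\log A_1$. After that, $z_1^2/2$ grows at rate at least $(\omega_+-1-o(1))\inf_{z\le-Z}|z|g(z,1)$. Taking $Z$ large and using (E2), we find $z_1^2/2\ge(1-3\nu/4)(\omega_+-1)N$ at the end of $I$. The later upward motion is at most $\Omega$. Together with (16), this shows that

$$
z_j(0)<0,\qquad \tfrac12z_j(0)^2\ge NE_j-o(N)\qquad(1\le j\le m). \tag{17}
$$

**Step 5: After the drop.** Put $Z_1=N^2$ and $Z_j=b_j+N^{1/4}$ for $j\ge2$. We claim that for all $\tau\ge0$,

$$
-Z_j\le z_j\le-1\qquad(1\le j\le m). \tag{18}
$$

At time $0$ these inequalities hold with margins tending to infinity. Work on the maximal interval on which they hold. All integrals below are restricted to that interval.

There, $R_j\le e^{NE_j+o(N)}$ for $j\ge2$, and (E3) gives $U_j=A_j^{-1}e^{O(\log N)}$. By (14),

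$$
P_j\le\frac{w_j\ell_j}{w_{j+1}\ell_{j+1}}\le e^{ND_j+o(N)}\frac{A_{j+1}}{A_j}\le e^{ND_j+o(N)}A_j^{-1+N^{-3}}\qquad(1\le j\le m),
$$

$$
P_0\le\frac{\ell_0}{w'\ell_{m+1}}\le\frac{e^{O(N)}}{\eta A_1}.
$$

Since also $P_j\le1$, it follows that

$$
\int P_j\,d\log A_j\le ND_j+o(N), \tag{19}
$$

$$
P_j\le e^{-N^2/3}A_j^{-1/2}\quad(\tau\ge\tau_j),\qquad P_0\le e^{-N^2/3}A_1^{-1/2}\quad(\tau\ge0). \tag{20}
$$

Next we bound $e_j$. For $1\le i<j\le m$, split the integral at $\tau_i$ and use (20):

$$
\int P_i\,dA_j\le\big(e^{1/N}-1\big)+e^{-N^2/3}\int A_i^{-1/4}\,d\log A_i=O(1/N).
$$

In the same way, $\int P_0\,dA_j$ for $j\ge2$ and $\int P_0\,d\log A_1$ are $O(e^{-N^2/3})$. Moreover $g(z_1,\eta A_1)\le1$ by (E1). So for every $j$,

$$
\int|de_j|=o(1),\qquad Z_j\int|de_j|=O(1).
$$

The first term of (15) is nonnegative, so $z_j\ge z_j(0)-o(1)$. The lower bound in (18) is therefore never reached.

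For the upper bound, (15) and (E1) give

$$
d\big(\tfrac12z_j^2\big)\ge-(1+v)P_j\,d\log A_j-Z_j|de_j| .
$$

On $(0,\tau_j]$ we have $1+v\le\omega_-$. By (20), later times contribute $o(1)$ to the first term. Thus (17) and (19) yield

$$
\tfrac12z_j^2\ge NE_j-\omega_-ND_j-o(N)=\nu NE_j-o(N).
$$

The upper bound in (18) is never reached either. This proves the claim.

For $\tau\ge\zeta>\tau_m$, (20) shows that both posteriors give weight $1-o(1)$ to $C_{m+1}$. Hence $M/M'=(1+o(1))\,w_{m+1}/w'$, and (13) proves (b).

**Step 6: The unguided sampler.** Let $\theta\sim\mu$, and let $\xi$ be an independent standard Gaussian. The vector $(A_j\theta_j+\xi_j)_j$ has density $M\gamma$. This density solves the continuity equation of (9) with $v=0$, whose field is Lipschitz. It is therefore the density of $Y(\tau)$.

At a fixed $\tau\ge\zeta$ we have $A_1\ge e^{N^2}$. With probability tending to one, $\theta$ is drawn from $C_1$, and

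$$
\sqrt{A_1}\le Y_1\le A_1-1,\qquad |Y_j|\le\sqrt N\quad(j\ge2).
$$

On this event, for absolute constants $c,C>0$,

$$
\ell_1\ge\frac{c\,e^{Y_1^2/2}}{A_1}\ge cA_1,\qquad \ell_0\le\frac{C\,e^{Y_1^2/2}}{\eta A_1},\qquad \ell_{m+1}\le e^{mN/2}.
$$

So $S\ge N^2-O(N)$, which proves (c). ∎

### A.4 Proof of Theorem 4.2 (Prompt Reversal)

**Step 1: Windows.** Choose pairs $(s_i,t_i)$, $1\le i\le l$, such that each $K(s_i,t_i)$ exceeds one and their product exceeds $K$. Choose $\omega_+^i$ slightly below $\omega(s_i)$ and $\omega_-^i$ slightly above $\omega(t_i-)$, where these two values refer to the original time $t$.

For small $\zeta$, the windows $[-s_i-\zeta,\,-t_i+\zeta]$ in sampling time are disjoint and end before $-t_0$. Moreover, the weight is at least $\omega^i_+$ on $(-s_i-\zeta,-s_i)$ and at most $\omega_-^i$ on $(-t_i,-t_i+\zeta)$. Lemma A.2 supplies constants $K_i>1$ with $\prod_iK_i>K$.

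**Step 2: A product of blocks.** Put $N_1=\log((1-\pi)/\pi)$ and $N_{i+1}=K_iN_i$. Take block $i$ from Lemma A.2 with $N=N_i$. Let $\mu$ and $\mu'$ be the products of the corresponding measures.

The posteriors factorize. So every block solves (9) with the same function $v$, and

$$
\log\frac h{1-h}=-N_1+\sum_{i=1}^lS_i .
$$

Choose $B$, independently of $\pi$, so that $\|Y(-\infty)\|_\infty\le B$ with probability at least $1-\varepsilon/2$. Work on this event.

**Step 3: Induction over the drops.** Suppose conclusion (b) holds for the blocks before $i$. By (a), the later blocks contribute $o(1)$ during window $i$. In that window the log-odds therefore equal

$$
S_i-N_1+\sum_{j<i}(1-K_j)N_j+o(1)=S_i-N_i+o(1).
$$

By (10), the hypotheses of (b) hold for block $i$ when $\pi$ is small. This completes the induction.

At the end of sampling, the log-odds are $-N_1\prod_iK_i+o(1)$. Hence $h<\pi^K$ for small $\pi$. Without guidance, (c) gives log-odds at least $N_1^2/2-N_1$ with probability tending to one.

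**Step 4: Return to isotropic diffusion.** For small $\pi$, the open conditions $h<\pi^K$ (guided) and $h>1-\varepsilon$ (unguided) each hold in the reduced model with probability at least $1-\varepsilon/2$. By Lemma A.1, there is a data model in which each holds with probability at least $1-\varepsilon$. ∎

### A.5 Proof of Theorem 4.3 (Worst Case of a Schedule)

Inequality (6) gives $\kappa^*\le\kappa$. Since $-\log h\ge0$, Theorem 4.2 gives $\kappa^*\ge(1-\varepsilon)K$ whenever $1<K<\kappa_-$. Together with $\kappa^*\ge1$, this proves $\kappa^*\ge\kappa_-$.

**Part 1.** Let $s_i=t_i$ run over the times at which the weight jumps down. This shows that $\kappa_-=\kappa$.

**Part 2.** A monotone schedule has $\kappa=1$. If $\psi$ is not monotone, there are times $\infty>s>t>t_0$ with $\psi(s)>\psi(t-)$. Then

$$
K(s,t)=\frac{W\psi(s)}{1+W\psi(t-)}>1
$$

as soon as $W(\psi(s)-\psi(t-))>1$.

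**Part 3.** Reparametrization preserves $\kappa$, which gives the upper bound. Let $K<\kappa(\omega)$. Choose finitely many values of $\omega$, in sampling order, such that a step schedule $\tilde\omega$ with these values has $\kappa(\tilde\omega)>K$.

Since $\omega$ is continuous, there are increasing homeomorphisms $\phi_n$ with $\omega\circ\phi_n\to\tilde\omega$ almost everywhere. Stability and Fatou's lemma, applied to each fixed data model, give

$$
\liminf_n\kappa^*(\omega\circ\phi_n)\ge\kappa^*(\tilde\omega)=\kappa(\tilde\omega)>K .\qquad∎
$$

### A.6 Proof of Proposition 5.1 (Hybrid Sampler)

Apply (5) with cutoff $s$. Since $\kappa=1$ there and $\omega(\infty)\ge1$, Jensen's inequality gives $\mathbb E[1/h_s(X_s)]\le1/\pi$.

In sampling time, both $p_t/\gamma$ and $q_t/\gamma$ solve $\partial_\tau f+\mathcal Lf=0$. The unguided reverse SDE has generator $\mathcal L+2\nabla\log(p_t/\gamma)\cdot\nabla$, so $q_t/p_t$ is space-time harmonic for it. Guidance adds the drift $2(\omega-1)\nabla\log h_t$. By Itô's formula, the drift of $1/h_t$ along the guided SDE is

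$$
-2(\omega-1)\,\frac{\|\nabla\log h_t\|^2}{h_t}\le0 .
$$

Thus $1/h_t$ is a nonnegative local supermartingale in sampling time, and its mean does not increase. ∎

## Appendix B. Toy Model: Proof of Proposition 6.1

In the variable $z=X/\sqrt{1-\alpha^2}$, equation (2) becomes $dz/da=\omega\hat x_p+(1-\omega)\hat x_q$. This has the form (9)–(10), with one coordinate, gain $a$, $\mu=p$ and $\mu'=p'$.

**Step 1: The data.** Put $N=\log((1-\pi)/\pi)$, and fix a small $\nu>0$. Define positive numbers $R$, $Z$ and $\varphi$ by

$$
(Ra_1)^2\big(y+\tfrac12\big)=(1-\nu)N,\qquad Z=(1-\nu)Ra_1y,\qquad \varphi=(1-\nu)Z^2/2 .
$$

Then $\varphi/N=(1-\nu)^4y^2/(2y+1)$, which exceeds $K$ for small $\nu$.

Since $u(a)\to0$ as $a\to\infty$, we can choose $0<\eta\le1/N$ with $Z/\eta\ge a_1$ and $\eta\int_0^{Z/\eta}u\le1$. Take

$$
p\propto\delta_0+e^{-\varphi}\delta_\eta,\qquad p'\propto\delta_{-R}+e^{-N}\delta_\eta .
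$$

Let $P$ be the posterior weight of $\eta$ under $p$, and let $P_0$ be that of $-R$ under $p'$. Then

$$
\frac{dz}{da}=(1+v)\eta P+vP_0R-v(1-P_0)\eta . \tag{21}
$$

Fix $B$ so that $|z(0)|\le B$ with probability at least $1-\varepsilon$, and work on this event.

**Step 2: Guidance pushes the sample away from $-R$.** On $[0,a_1]$, equation (21) gives $-B-1\le z\le B+1+Ra_1y$. Hence

$$
\ell(\eta)=1+o(1),\qquad \ell(-R)\ge e^{-(1-\nu)N-O(\sqrt N)} .
$$

So $P_0=1-o(1)$ and $h=o(1)$, and therefore $z(a_1)\ge(1-o(1))Ra_1y\ge Z+1$. At all times $dz/da\ge-\eta u$. Thus $z\ge Z$ at $a=Z/\eta$.

**Step 3: The atom $\eta$ captures the sample.** Put $r=a\eta$. We claim that $z\ge(3r+Z)/4$ for all $r\ge Z$. This holds at $r=Z$. While it holds,

$$
\log\frac P{1-P}=-\varphi+rz-\frac{r^2}2\ge-\varphi+\frac{r^2+rZ}4\ge\frac{\nu Z^2}2 .
$$

Then (21) gives $dz/dr\ge1-\Omega(1-P)>3/4$, which proves the claim.

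Consequently, for all $r\ge Z$,

$$
M=(1+o(1))\,e^{-\varphi}\ell(\eta),\qquad M'\ge(1-o(1))\,e^{-N}\ell(\eta).
$$

The log-odds $-N+\log(M/M')$ are at most $-\varphi+o(1)$. Hence, for small $\pi$, we have $h\le\pi^K$ at every cutoff with $a\ge Z/\eta$.

**Step 4: The unguided sampler.** Its output has law $p_{t_0}$. With probability $1-o(1)$ it is a noised copy of the atom $0$, which lies outside the support of $p'$. On that event, its confidence tends to one in probability as $t_0\to0$. ∎
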